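# A Finite MDP in Which No Computable Policy Maximizes Average Reward per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total reward of an episode divided by its length is a natural objective in reinforcement learning. Reinke, Uchibe and Doya showed that an ensemble of discounting Q-learners maximizes it exactly in deterministic tasks that pay only at goal states. We show that no method can extend this guarantee to all finite tasks. There is a single finite, fully observable Markov decision process with rational data in which optimal policies exist, but none is computable. We determine exactly which oracles suffice to act optimally, and we show that randomization and unlimited experience do not help. It is also undecidable whether a given task has an optimal discounting module. Finally, if the total reward is weighted by a finite mixture of exponential discounts, finite memory always suffices. For hyperbolic weights, which are continuous mixtures, optimal policies can again be uncomputable.

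**Keywords:** reinforcement learning, average reward, episodic tasks, multiple discount factors, computability

## 1 Introduction

A reinforcement learning agent often has to weigh reward against the time spent on it. Suppose that an episode of a Markov decision process (MDP) lasts $T$ steps and yields the total reward $X$. Reward per time can then be measured in two ways:

$$\text{(a)}\ \ \frac{E^\pi[X]}{E^\pi[T]}\ , \qquad \text{(b)}\ \ J(\pi)=E^\pi\!\left[\frac{X}{T}\right] . \tag{1}$$

Criterion (a) is the long-run reward rate over repeated episodes. It has a stationary optimal policy that can be found by linear programming [15]. Criterion (b) is the *average reward per episode*. The two agree if the task and the policy are deterministic.

Reinke, Uchibe and Doya [19] introduced the Average Reward Independent Gamma Ensemble (AR-IGE), which runs Q-learning modules with many discount factors and follows one of them. They proved that a suitable module attains the exact maximum of (b) if the task is deterministic and pays only at goal states. Reinke [18] later posed objectives $E[f(X,T)]$, including (b), for stochastic tasks with intermediate rewards. There the ensemble is a heuristic. This leaves the question of whether a better ensemble, or any other method, can be optimal in such tasks.

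We prove that the answer is no. The optimal decisions of a finite MDP under (b) can encode any two disjoint recursively enumerable sets (Theorem 1). As a result, there is one fixed MDP in which every computable policy is strictly suboptimal (Theorem 2). This holds even if the agent knows the model, remembers the whole history and may compute for any finite time before each action. The MDP is made of three choices of the kind studied in [19], a coin and a finite automaton.

The results concern exact optimality, which is the standard met in [19]. For every $\epsilon>0$, an $\epsilon$-optimal policy can be computed by truncating the episode.

Section 2 reviews earlier work. Sections 3 and 4 define the tasks and the construction, and Section 5 proves the main results. Section 6 returns to ensembles. It shows that their optimality cannot be decided, and that computability is lost in the passage from finitely many discount factors to a continuum.

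## 2 Related Work

The Chow–Robbins game [3] is the classical instance of criterion (b). A player tosses a coin and stops so as to maximize the expected proportion of heads. Individual decisions have been certified by computer [8]. The same criterion is studied in foraging research as the expectation of ratios [2]. Long-run ratios behave differently and admit memoryless optimal policies [21].

Mixtures of discounted criteria were analyzed by Feinberg and Shwartz [6], who obtained ultimately stationary optimal policies. Fedus et al. [5] use such mixtures to represent hyperbolic discounting. The criterion $E[\gamma^T X]$ is a partial expectation, for which finite memory suffices if rewards are non-negative, see [13]. The positive part of our Theorem 4 combines the ideas of ultimate stationarity and reward saturation from these works.

Hardness results for finite MDPs include the EXPTIME-completeness of finite-horizon planning [1]. Undecidability is known under partial observation [11] and for simultaneous constraints on several reward functions [17]. Piribauer and Baier [14] proved Positivity-hardness for many criteria based on one accumulated reward. Guilmant et al. [7] recently constructed solvency games with aperiodic optimal strategies and studied their computability. Hardness over a family of MDPs, even undecidability, still allows each member to have its own computable optimal policy. Theorem 2 excludes this for criterion (b).

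Uncomputable optimal behavior is known in settings where the environment can already run arbitrary programs, such as Rabin's games [16] and general reinforcement learning [10]. Our environment has finitely many states, and all unbounded memory comes from the ratio $X/T$.

Three tools are borrowed. Encoding counters by prime exponents is due to Minsky [12]. Penalizing false reports about counters is a standard device in undecidability proofs. The use of separating sets, and the measure argument in Section 5.3, follow Jockusch and Soare [9]. The new step is that an agent who maximizes (b) reveals the zero tests of a counter machine through its preference between sooner and later goals.

## 3 Finite Episodic MDPs

A *task* is an MDP with a finite state set $S$, a start state $s_0$, goal states that end the episode, and finitely many actions. Each action draws a reward and a next state from a finite distribution with rational probabilities. Rewards are rational and lie in $[0,r_{\max}]$. The start state is not a goal. We require that every policy reaches a goal with probability one from every state.

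A *policy* maps histories to distributions over actions. It is *optimal* if it maximizes $J$. It is *computable* if an algorithm, given a history, returns the action probabilities to any requested precision. Computability with an oracle is defined in the same way.

A set of natural numbers is *recursively enumerable* (r.e.) if it is the set of inputs on which some program halts. We use the following form of Minsky's theorem [12]. For every r.e. set $E$ one can construct a counter machine that halts from the counter values $(n,0,\ldots,0)$ exactly if $n\in E$. Its instructions increment a counter, decrement a positive counter, branch on whether a counter is zero, or halt.

## 4 The Walker Task

The construction starts from three deterministic choices. Choice $c_1$ pays 5 after one step, $c_2$ pays 9 after two steps, and $c_3$ pays 11 after three steps. Each ends the episode. Before one of them is carried out, the agent collects the outcomes of coin tosses, with reward 6 for heads and 0 for tails.

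After $t$ tosses with $y$ heads, we call

$$u=3y-t+3\ ,\qquad v=2t-3y \tag{2}$$

the *position*. Heads moves it by $(2,-1)$ and tails moves it by $(-1,2)$. Note that $u+v=t+3$. For integers with $u+v\ge1$, define the *signal*

$$\sigma(u,v)=\begin{cases}1&\text{if } v\le0,\\ 3&\text{if } u\le 0,\\ 2&\text{otherwise.}\end{cases}$$

A *walker* has finitely many modes, among them an initial mode $m_0$ and a final mode $f\neq m_0$. For each mode $m\ne f$ and each $i\in\{1,2,3\}$ it has a rule $\delta(m,i)=(m',z)$, where $m'$ is a mode and $z$ is heads ($z=1$) or tails ($z=0$). In its *run* from a given mode and position, the walker repeatedly reads the signal $i$, changes to mode $m'$ and makes the move $z$. The run *finishes* if it reaches $f$.

A finite MDP has no access to the position. It therefore gives the walker the agent's action in place of the signal (Algorithm 1). Its states are the modes and an idle state $\bot$. We fix any rational $p,q>0$ with $2p+3q=1$.

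**Algorithm 1:** One transition of the walker task

```
Input: state m (a mode or ⊥), action i ∈ {1,2,3}
draw one of five outcomes:
  heads or tails (probability p each):
      pay 6 for heads and 0 for tails
      if m ∉ {f,⊥}, δ(m,i) = (m',z) and the outcome is z: go to m'
      else: go to ⊥
  choice (probability q):
      end the episode by c_i
  near exit (probability q):
      end it after one step, paying 1 if m = f and 0 otherwise
  far exit (probability q):
      end it after two steps, paying 0 if m = f and 1 otherwise
```

Step counts include the current step. Endings of more than one step pass through states with a single action and pay on their last step.

The full task joins two walkers $W_0$ and $W_1$ by two further states. The start state $s_0$ has one action. It tosses a fair coin, pays 6 or 0, and independently either stays in $s_0$ or goes to a state $s_*$, each with probability $1/2$. In $s_*$ there are two actions $a_0$ and $a_1$. Action $a_j$ pays 6, which we count as heads, and leads to the initial mode of $W_j$. Every policy ends the episode with probability one.

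## 5 Uncomputability

This section proves the main results in two parts: 1) the choice between $a_0$ and $a_1$ can express any pair of disjoint r.e. sets (Theorem 1), and 2) for one such pair, acting optimally is uncomputable and at least as hard as in every other task (Theorem 2). We begin with facts that hold for all tasks.

### 5.1 Preliminaries

Episode lengths have geometric tails, uniformly over policies. To see this, start with the set of goals and repeatedly add each state all of whose actions enter the set with positive probability. Every state is eventually added, since otherwise a policy could avoid the goals forever. If $p_{\min}$ is the smallest positive transition probability, then from every state

$$P^\pi(T>k|S|)\le\left(1-p_{\min}^{|S|}\right)^k . \tag{3}$$

Let $V(s,t,x)$ be the supremum of the expected final ratio when the agent is in $s$ after $t$ steps with total reward $x\le r_{\max}t$. At goals, $V=x/t$. For a function $U(s,t,x)$ write

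$$U_a(s,t,x)=E\left[U(s',t+1,x+r)\mid s,a\right] .$$

Conditioning on the first step gives $V=\max_aV_a$ outside the goals. An action is *optimal at a history* if it attains this maximum.

Suppose that $U$ equals the final payoff at goals and $|U|=O(1+t)$. Telescoping along an episode gives

$$J(\pi)-U(s_0,0,0)=E^\pi\sum_{t<T}\left(U_{a_t}-U\right)(s_t,t,x_t)\ . \tag{4}$$

The sum is absolutely integrable by Eq. 3. The same identity holds from any initial triple.

**Lemma 1.** *A policy is optimal exactly if it uses only optimal actions at the histories that it reaches with positive probability. In particular, optimal policies exist. Every $V_a(s,t,x)$ can be computed to any precision from the task and its arguments.*

*Proof.* With $U=V$, all terms on the right of Eq. 4 are non-positive, which gives the first two claims. For the last, use backward induction over $k|S|$ steps and assign payoff 0 to unfinished episodes. The error is at most $r_{\max}$ times the bound in Eq. 3. ∎

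### 5.2 Universality of Optimal Decisions

**Theorem 1.** *For any disjoint r.e. sets $E_0$ and $E_1$, one can construct a task and a computable sequence of histories $h_0,h_1,\ldots$ with the following properties. Each $h_n$ has positive probability under every policy and ends in a state with two actions $a_0,a_1$. For $j\in\{0,1\}$,*

$$a_j\text{ is the only optimal action at }h_n\quad\Leftrightarrow\quad n\in E_j\ .$$

*The task has at most three actions per state and integer rewards between 0 and 11.*

Nothing more general can be encoded in this way, because by Lemma 1 a strict inequality between two action values can always be verified in finite time.

The proof has three steps. We show that the best choice is the one named by the signal (Lemma 2), that it never pays to name another choice in order to steer the walker (Lemma 3), and that walkers can simulate counter machines (Lemma 4).

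After $t$ tosses with $y$ heads, the three choices give the final ratios

$$g_1=\frac{6y+5}{t+1}\ ,\qquad g_2=\frac{6y+9}{t+2}\ ,\qquad g_3=\frac{6y+11}{t+3}\ .$$

Put $w(t)=\frac1{(t+1)(t+2)}$.

**Lemma 2.** *If $\sigma$ is the current signal, then $g_\sigma-g_i\ge w(t+1)$ for every $i\ne\sigma$.*

*Proof.* Direct calculation with Eq. 2 gives

$$g_1-g_2=(1-2v)\,w(t)\ ,\qquad g_3-g_2=(1-2u)\,w(t+1)\ . \tag{5}$$

The factors $1-2v$ and $1-2u$ are odd integers, so both differences have absolute value at least $w(t+1)$. The first is positive exactly if $v\le0$, and the second exactly if $u\le0$. These cases exclude each other. ∎

For a mode $m$, define the *surplus*

$$D(m,t,y)=V(m,t,6y)-V(\bot,t,6y)\ .$$

**Lemma 3.** *If the run from mode $m$ and the position given by $(t,y)$ finishes after $L$ moves, then $D(m,t,y)=q\,p^L\,w(t+L)>0$. If it never finishes, then $D(m,t,y)=0$.*

*Proof.* Outside $f$, the payoffs of the two exits add up to

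$$e=\frac{6y}{t+1}+\frac{6y+1}{t+2}\ .$$

In $f$ they add up to $e+w(t)$. In $\bot$ the action affects only the choice, so Lemma 2 gives

$$V(\bot,t,6y)=q\,(g_\sigma+e)+p\,V(\bot,t+1,6y+6)+p\,V(\bot,t+1,6y)\ . \tag{6}$$

We subtract Eq. 6 from the Bellman equation of a mode. This gives $D(f,t,y)=q\,w(t)$. For $m\ne f$ and $\delta(m,i)=(m_i,z_i)$ it gives

$$D(m,t,y)=\max_i\Big\{-q\,(g_\sigma-g_i)+p\,D(m_i,t+1,y+z_i)\Big\}\ . \tag{7}$$

Let $\hat D$ be the function in the statement of the lemma. It agrees with $D$ at $f$ and satisfies $0\le\hat D(m,t,y)\le q\,w(t)$. Insert it on the right of Eq. 7. The term with $i=\sigma$ follows the run for one move, so it equals $\hat D(m,t,y)\ge0$. By Lemma 2, every other term is at most

$$-q\,w(t+1)+p\,q\,w(t+1)<0\ .$$

Thus $\hat D$ also solves Eq. 7. Consequently, the maximum of $|D-\hat D|$ at time $t$ is at most $p$ times its maximum at time $t+1$. Both functions are bounded, so iterating this inequality gives $D=\hat D$. ∎

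**Lemma 4.** *For every r.e. set $E$ one can construct a walker with the following property. If the positive integer $c$ has no prime factors other than 2 and 3, then the run from $m_0$ and position $(c\,7^n,0)$ finishes exactly if $n\in E$.*

*Proof.* We first describe a *pass* with fixed integer parameters $k\ge1$ and $\ell\ge0$. It starts at $(N,0)$, where $N$ is a positive multiple of $k$, and consists of units $j=1,2,\ldots$. Each unit ends with one tails move. If $k$ divides $j$, this move is preceded by $\ell$ copies of the sequence heads, tails, tails, which has the net effect $(0,3)$. Otherwise the unit has no further moves. After $j$ units the position is

$$\big(N-j,\ 2j+3\ell\lfloor j/k\rfloor\big)\ .$$

The walker ignores the signal within units, and it ends the pass when it reads 3 after a unit. This happens after exactly $N$ units, at the position

$$(0,N')\quad\text{with}\quad N'=\frac{2k+3\ell}{k}\,N\ . \tag{8}$$

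Exchanging heads with tails and signal 3 with signal 1 gives a pass from $(0,N)$ to $(N',0)$.

Now take a counter machine for $E$. Assign to its counters distinct primes $P_1=7,P_2,\ldots,P_K$ that are congruent to 1 modulo 3. We represent the counter values $(n_1,\ldots,n_K)$ by a position $(N,0)$ or $(0,N)$ with

$$N=c\,P_1^{n_1}\cdots P_K^{n_K}\ ,$$

where $c$ is any product of powers of 2 and 3. An instruction on the counter with prime $P$ takes one pass:

- *Zero test.* Use $k=1$ and $\ell=0$. This doubles $N$ and leaves the counters unchanged. By counting units modulo $P$, the walker learns whether $P$ divides $N$.
- *Increment.* Use $k=1$ and $\ell=2(P-1)/3$. This multiplies $N$ by $2P$.
- *Decrement.* Choose an odd $b$ with $2^b\ge2P$. Use $k=P$ and $\ell=(2^b-2P)/3$, which is an integer because $2^b\equiv2P\equiv2\pmod 3$. This multiplies $N$ by $2^b/P$.

A mode stores the instruction, the direction of the pass, the number of units modulo $P_1\cdots P_K$, and the place within the current unit. Hence finitely many modes suffice. The transition that reads the closing signal of a pass also makes the first move of the next pass. If the next instruction is to halt, it enters $f$ instead, with an arbitrary move. ∎

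*Proof of Theorem 1.* Let $W_j$ be the walker of Lemma 4 for $E_j$, and form the task of Section 4. Let $h_n$ consist of $4\cdot7^n-3$ heads followed by $2\cdot7^n-1$ tails, all tossed in $s_0$, with the move to $s_*$ on the last toss. This history contains no decision, so it has positive probability under every policy.

After either action in $s_*$ we have $t=6\cdot7^n-3$ and $y=4\cdot7^n-2$, which is the position $(6\cdot7^n,0)$. The value of $a_j$ is $V(\bot,t,6y)$ plus the surplus of the initial mode of $W_j$. By Lemmas 3 and 4, this surplus is positive if $n\in E_j$ and zero otherwise. As the sets are disjoint, the theorem follows. ∎

### 5.3 Absence of a Computable Optimal Policy

Let $\varphi_n$ be the partial function computed by the $n$-th program, and put

$$K_j=\{n:\varphi_n(n)=j\}\ ,\qquad j\in\{0,1\}\ .$$

These sets are disjoint and r.e. A *separator* is a set $C$ that contains $K_0$ and is disjoint from $K_1$. No separator is computable. Indeed, suppose $\varphi_n$ were its indicator function. Then $n\in C$ would imply $n\in K_1$, and $n\notin C$ would imply $n\in K_0$.

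A *learner* is a randomized algorithm that may know the task and may sample any number of episodes. From time to time it commits irrevocably to an action for some history.

**Theorem 2.** *There is a task $\mathcal M^*$ with the following properties.*

*(a) It has optimal policies, but none of them is computable.*

*(b) For every learner, the probability that it eventually commits to an optimal action at each $h_n$ is zero.*

*(c) An oracle computes an optimal policy of $\mathcal M^*$ exactly if it computes a separator. Every such oracle computes an optimal policy of every task.*

*Proof.* Let $\mathcal M^*$ be the task of Theorem 1 for $K_0$ and $K_1$.

(a) By Lemma 1, optimal policies exist, and each of them has $\pi(a_0\mid h_n)=1$ for $n\in K_0$ and $\pi(a_0\mid h_n)=0$ for $n\in K_1$. Approximate this probability to within $1/4$, and put $n$ into $C$ if the result exceeds $1/2$. This computes a separator from $\pi$.

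(b) Since the task has rational probabilities, its episodes can be simulated with fair bits. The learner is thus an algorithm that reads an infinite sequence of fair bits. Suppose its success event $F$ has positive probability. By the Lebesgue density theorem, there is a finite prefix conditional on which $F$ has probability greater than $2/3$. Fix this prefix and condition on it.

Given $n$, simulate the learner on all finite extensions of the prefix in parallel. Stop when the extensions that commit to one and the same action at $h_n$ have probability greater than $1/3$. This must happen, because there are two actions and a commitment is made with probability greater than $2/3$. Failure has probability less than $1/3$, so some successful sequence commits to the action found. That action is therefore optimal. We have computed a separator, which is a contradiction.

(c) The proof of (a) gives one direction. Conversely, let $C$ be a separator, and consider two actions $a,a'$ at a triple $(s,t,x)$ of any task. By Lemma 1 we can write a program that ignores its input and approximates $V_a$ and $V_{a'}$ ever more precisely. It outputs 0 if it verifies $V_a>V_{a'}$ and 1 if it verifies $V_a<V_{a'}$.

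Let $n$ be the index of this program. If $n\in C$, then $n\notin K_1$ and so $V_a\ge V_{a'}$. If $n\notin C$, then $n\notin K_0$ and so $V_{a'}\ge V_a$. Finitely many such comparisons find an optimal action. ∎

The oracles in (c) are known as those of *PA degree*. They are exactly the oracles that compute a complete consistent extension of Peano arithmetic [9, 20]. Optimal behavior in $\mathcal M^*$ thus requires exactly the computing power needed to complete arithmetic.

Removing ties does not make decisions easy. If $E_0$ is any decidable set and $E_1$ is its complement, then the optimal action at each $h_n$ is unique, and every optimal policy decides $E_0$, whatever its complexity.

### 5.4 Binary Rewards and Several Episodes

Theorems 1 and 2 also hold with rewards in $\{0,1\}$. Let every toss, including the forced heads in $s_*$, last two steps, both paying 1 for heads and both paying 0 for tails. Let the choices be corridors of 1, 4 and 7 steps with total rewards 1, 3 and 4. Let the exits take 4 and 5 steps. With $t$ still counting tosses,

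$$g_1-g_2=\frac{1-2v}{(2t+1)(2t+4)}\ ,\qquad g_3-g_2=\frac{1-2u}{(2t+4)(2t+7)}\ .$$

The exits of $f$ now gain $w(t)=\frac1{(2t+4)(2t+5)}$. Both differences again have absolute value at least $w(t+1)$, so the proofs are unchanged.

Pooling a fixed number of episodes does not help either. Suppose the agent maximizes the expected ratio of total reward to total length over $k$ consecutive episodes of $\mathcal M^*$. This is a task whose last episode has the value function $V$ of $\mathcal M^*$, applied to the pooled totals.

Under any policy, with positive probability each earlier episode consists of tails, the forced heads and the near exit. Such an episode has the same length and reward as one heads and two tails. Fix one such beginning that the policy reaches. For all large $n$, it can be extended to $s_*$ with the totals of $h_n$. An optimal policy therefore computes a separator, up to finitely many values that can be stored in a table.

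## 6 Consequences for Ensembles

### 6.1 Optimality of a Module

A *module* is a policy that is greedy for the optimal discounted Q-function of some $\gamma\in(0,1)$. In the tasks of [19], some module is always optimal. One might hope for a test that identifies all tasks with this property.

**Theorem 3.** *(a) There is a rational $\theta$ for which it is undecidable whether a given task has $\max_\pi J(\pi)>\theta$.*

*(b) It is undecidable whether a given task has an optimal module, even under the promise that all modules are optimal or none is. The set of tasks with an optimal module is not r.e.*

*Proof.* (a) Given a program, Lemma 4 with $c=3$ and $n=0$ yields a walker that finishes from $(3,0)$ exactly if the program halts. This is the position at $t=y=0$. We add a random delay that makes the value without surplus rational.

Set $p=4/9$, $q=1/27$ and $\beta=2p$. Add single-action states $b_1,b_2,b_3$ to the walker task of Algorithm 1, and put $b_0=\bot$. State $b_j$ tosses a fair coin that pays 6 or 0. Independently, it stays with probability $\beta$ and otherwise goes to $b_{j-1}$.

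A new start state has three actions. Under action $i$ it behaves like $b_j$ with probability $\binom3j\beta^j(1-\beta)^{3-j}$, for $j=1,2,3$. With the remaining probability $(1-\beta)^3$ it behaves like $m_0$ under action $i$. Its value is

$$\theta+(1-\beta)^3D(m_0,0,0)\ ,$$

where $\theta>0$ is the value obtained when $m_0$ is replaced by $\bot$. The number $\theta$ does not depend on the program. By Lemma 3, it is exceeded exactly if the program halts.

It remains to show that $\theta$ is rational. With $\bot$ in place of $m_0$, the number of tosses is a sum of four independent variables with the geometric law $(1-\beta)\beta^k$, $k\ge0$. It equals $t$ with probability $\binom{t+3}{3}\beta^t(1-\beta)^4$. The three endings are equally likely, so

$$\theta=\frac{(1-\beta)^4}{18}\sum_{t\ge0}\sum_{y=0}^tp^t\binom ty\,(t+1)(t+2)(t+3)\,(g_\sigma+e)\ . \tag{9}$$

Writing $a_+=\max(a,0)$, Eq. 5 gives

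$$(t+1)(t+2)(t+3)(g_\sigma+e)=F(t,y)+(t+3)(1-2v)_++(t+1)(1-2u)_+$$

for an integer polynomial $F$. The contribution of $F$ to Eq. 9 is rational, as one sees by differentiating $\sum_{t,y}p^t\binom ty\xi^y=1/(1-p-p\xi)$ and setting $\xi=1$.

For the other two terms, treat $p$ as a variable near $4/9$. Both $u$ and $v$ are walks with steps $-1$ and $+2$. Give a path of length $t$ the weight $p^t$. Let $G_k$ be the total weight of paths with displacement $-k$, and let $z$ be the total weight of paths that end on first reaching displacement $-1$. These series converge for $p<1/2$. Splitting paths at first passages gives

$$z=p\,(1+z^3)\ ,\qquad G_k=z^kG_0\quad(k\ge0)\ .$$

By the cycle lemma [4], exactly one of the $t$ cyclic shifts of a path with displacement $-1$ is a first-passage path. Hence $G_1=p\,dz/dp$, and we obtain

$$p\frac{d}{dp}=\frac{z(1+z^3)}{1-2z^3}\,\frac{d}{dz}\ ,\qquad G_k=z^k\,\frac{1+z^3}{1-2z^3}\ .$$

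Since $v$ starts at 0 and $u$ at 3, the two remaining sums are

$$\Big(p\frac d{dp}+3\Big)\sum_{k\ge0}(2k+1)G_k\qquad\text{and}\qquad\Big(p\frac d{dp}+1\Big)\sum_{k\ge0}(2k+1)G_{k+3}\ .$$

Both are rational functions of $z$ over $\mathbb Q$, with poles only where $z=1$ or $2z^3=1$. The number $z$ is at most the first-passage probability of the fair walk, so it lies in $[0,1]$. At $p=4/9$ its equation is $(2z-1)(2z^2+z-4)=0$, which forces $z=1/2$. Thus $\theta$ is rational.

(b) In the task just constructed, the expected number of tosses is 32. The expected total reward is therefore at most $6\cdot32+11=203$. Choose an integer $L$ with $L\theta>203$. Add an action at the start state that pays $L\theta$ at once and ends the episode after $L$ steps, with no further reward.

Every module takes this action, and its average reward is $\theta$. So all modules are optimal if the program does not halt, and none is optimal if it halts. The set of non-halting programs is not r.e., which proves the claim. ∎

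### 6.2 Finite and Continuous Mixtures of Discount Factors

The identity $1/T=\int_0^1\gamma^{T-1}d\gamma$ expresses criterion (b) through a continuum of discount factors. We now compare criteria of the form $E[X\,d(T)]$. For all of them, the triple $(s,t,x)$ is a sufficient state. For bounded $d$, values grow at most linearly in $t$, so Eq. 4 and the first two claims of Lemma 1 remain valid.

**Theorem 4.** *(a) Let $d(T)=\sum_{j=1}^M\mu_j\gamma_j^T$ with $\mu_j>0$ and $1>\gamma_1>\dots>\gamma_M>0$. Then every task has a deterministic optimal policy with finite memory.*

*(b) Let $d(T)=(T+k)^{-\alpha}$ with $k\ge0$ and rational $\alpha>0$. Then some task has no computable optimal policy.*

*Proof.* (a) Scale the rewards to integers, and assume $r_{\max}>0$. Let $U$ be the value function of a stationary deterministic policy. At each state, both $U$ and the advantages $U_a-U$ have the form

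$$\sum_{j=1}^M\gamma_j^t\,(A_jx+B_j)\ .$$

Consider the region $\Omega=\{(t,x):x_0\le x\le r_{\max}t\}$, which no episode leaves. If $x_0$ is large, then $t$ is also large on $\Omega$. The expression is then either identically zero or has the sign of the first non-zero entry of $(A_1,B_1,A_2,B_2,\ldots)$. Choose one $x_0$ that works for all the finitely many policies, states and actions.

If an advantage is positive on $\Omega$, switch to that action in that state. By Eq. 4, no value on $\Omega$ decreases and some value increases. No policy can recur, so the process ends with a policy $\pi_\infty$ whose advantages on $\Omega$ are all non-positive. By Eq. 4, it is optimal from every point of $\Omega$.

Next consider the finitely many deterministic policies that follow $\pi_\infty$ for $x\ge x_0$ and depend only on $(s,x)$ for $x<x_0$. At each pair with $x<x_0$, their advantages have the form $\sum_jC_j\gamma_j^t$. All these signs are constant beyond some time $t_0\ge x_0/r_{\max}$. The same improvement argument yields one policy that is optimal for all $t\ge t_0$. Backward induction supplies the actions for $t<t_0$. The resulting policy depends only on $s$, $\min(t,t_0)$ and $\min(x,r_{\max}t_0)$.

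(b) Put $\Delta(T)=d(T)-d(T+1)$, which is positive and decreasing. A Taylor expansion gives

$$H(T):=\frac{d(T+1)}{\Delta(T)}=\frac T\alpha+\text{const}+o(1)\ .$$

Give the three choices the rewards $r_1$, $r_2=r_1+4\alpha$ and $r_3=r_2+2\alpha$. Their payoffs $g_i=(6y+r_i)\,d(t+i)$ satisfy

$$\begin{aligned}
\frac{g_1-g_2}{\Delta(t+1)}&=6y+r_1-4\alpha H(t+1)=6y-4t+\kappa_1+o(1)\ ,\\
\frac{g_3-g_2}{\Delta(t+2)}&=2\alpha H(t+2)-6y-r_2=2t-6y+\kappa_2+o(1)\ .
\end{aligned}$$

The error terms depend only on $t$, and the constants $\kappa_1-r_1$ and $\kappa_2+r_1$ do not depend on $r_1$. Choose a rational $r_1\ge0$ such that neither $\kappa_1$ nor $\kappa_2$ is an even integer. The right-hand sides can then be written as $\lambda_1-2v+o(1)$ and $\lambda_2-2u+o(1)$, with $\lambda_1,\lambda_2\in(0,2)$ and

$$u=3y-t+u_0\ ,\qquad v=2t-3y+v_0$$

for fixed integers $u_0,v_0$. Take this pair as the position. Its moves are the same as before.

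For large $t$, both right-hand sides have absolute value at least some rational $\eta>0$. Let the exits pay $\eta$ in place of 1, so that the exits of $f$ gain $w(t)=\eta\,\Delta(t+1)$. Lemma 2 then holds for all large $t$. So does Lemma 3, since linear growth suffices in the last step of its proof.

At large times, the positions $(N,0)$ that can be reached just after $s_*$ include all large $N$ in one residue class modulo 3. Choose a large $c$ in this class of the form $j\cdot4^b$ with $j\in\{1,2,3\}$. Then $(c\,7^n,0)$ is such a position for every $n$. Lemma 4 and the proofs of Theorems 1 and 2(a) apply. ∎

## 7 Conclusion

An ensemble of discounting learners maximizes average reward per episode in deterministic goal-only tasks. We showed that once chance and intermediate rewards are allowed, exact optimality is beyond every algorithm, already in one fixed finite MDP. The oracles that suffice are exactly those of PA degree, and no effective test identifies all tasks in which an ensemble contains an optimal module. General guarantees for this criterion must therefore be approximate.

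Our construction lets the environment react to the agent's choices. It remains open whether optimal policies are always computable when the only decision is when to stop a finite Markov chain.
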